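# Hierarchical Bayes Estimators That Are Admissible and Dominate the James–Stein Positive-Part Rule in High Dimensions

Claude

*Autonomous unpublished manuscript*

We consider estimation of a $p$-variate normal mean under quadratic loss, with the variance either known or estimated on $n$ degrees of freedom. When $p$ and $n$ are sufficiently large, a hierarchical normal prior is shown to give an admissible estimator whose risk is everywhere smaller than that of the James–Stein positive-part rule. The hyperprior is a finite mixture of the beta-type densities of Maruyama (1998), built from one polynomial that does not depend on $p$ or $n$. For known variance, no single density of that family can do this in any dimension. Also for known variance, as $p\to\infty$ the finite mixtures match every orthogonally equivariant improvement on the James–Stein estimator, up to a uniformly vanishing excess risk. The polynomial and the threshold for $p$ and $n$ are proved to exist but are not computed.

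*Key words and phrases:* admissible, minimax, generalized Bayes, positive-part estimator, hierarchical prior, unknown variance.

## 1. INTRODUCTION

Let $X\sim N_p(\theta,\sigma^2I_p)$, $p\ge3$, and $S\sim\sigma^2\chi^2_n$ be independent, and let $R(\delta)$ be the risk function of an estimator $\delta$ under the loss $\|\delta-\theta\|^2/\sigma^2$. We write $n=\infty$ when $\sigma^2=1$ is known. Put $\nu=p/2-1$ and $M=n/2+1$. Let $T=M\|X\|^2/S$ if $n<\infty$, and $T=\|X\|^2/2$ if $n=\infty$. The estimator of James and Stein (1961) and its positive part are
$$\delta^{JS}=(1-\nu/T)X,\qquad \delta^+=(1-\nu/T)_+X .$$
The first dominates the minimax estimator $X$, and the second dominates the first (Baranchik, 1964).

The rule $\delta^+$ is hard to improve. For known variance it is inadmissible by Brown (1971), but its unbiased estimate of risk cannot be lowered pointwise (Brown, 1988). Shao and Strawderman (1994) found improvements, which are again inadmissible. General complete class theorems guarantee an admissible improvement, but they do not place it in any family of priors used in practice. For unknown variance they do not even make it equivariant or generalized Bayes.

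The standard source of admissible minimax estimators is the hierarchical prior of Strawderman (1971) and Faith (1978),
$$\theta\mid\lambda,\sigma^2\sim N_p\big(0,\sigma^2\lambda^{-1}(1-\lambda)I_p\big),\qquad \lambda\sim h(\lambda)\,d\lambda\ \text{ on }(0,1),\tag{1.1}$$
with the measure $d\sigma^2/\sigma^2$ when $n<\infty$. In regression this is a mixture of $g$-priors. For known variance, Maruyama (1998) unified the classes of Strawderman (1971) and Alam (1973) through
$$h(\lambda)=\lambda^{-a}(1-\lambda)^b .\tag{1.2}$$
He showed that the shrinkage function is not monotone when $b<0$, and suggested non-monotone shrinkage as a route to an admissible improvement on $\delta^+$.

Later work has reached the weaker benchmarks. Minimaxity under (1.1) was studied by Fourdrinier, Strawderman and Wells (1998) and by Maruyama and Matsuda (2024). Kubokawa (1991) showed that $h(\lambda)=\lambda^{-2}$ gives an estimator dominating $\delta^{JS}$, and Maruyama and Strawderman (2021) proved it admissible for unknown variance. Maruyama and Takemura (2025, 2026) gave further improvements on $\delta^{JS}$. To our knowledge, it has remained open whether any prior (1.1) improves on $\delta^+$.

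In this paper we answer that question for large $p$ and $n$. There is a polynomial $P$, positive on $[0,1]$, such that
$$h(\lambda)=\lambda^{-2}P(\lambda^J),\qquad J=\big\lceil(1/\nu+1/M)^{-1/2}\big\rceil,\tag{1.3}$$
gives an admissible estimator with smaller risk than $\delta^+$ at every parameter value, whenever $\min(p,n)$ is large enough (Theorems 2.4 and 2.5). The density (1.3) is a finite mixture of densities (1.2).

For known variance, two further results describe the reach of this class. No single density (1.2) improves on $\delta^+$, in any dimension (Theorem 2.1). In high dimensions, the priors (1.3) achieve nearly everything that an orthogonally equivariant improvement on $\delta^{JS}$ or $\delta^+$ can achieve (Theorem 2.6). We do not compute $P$ or the threshold, and domination by general priors (1.1) remains open for small $p$ or small $n$.

The proof passes through the estimation of a nonnegative normal mean, which Rukhin (1992) identified as a high-dimensional limit of the Stein problem. Convergence of risks is not enough for exact domination, because the risk difference tends to zero as $\|\theta\|\to\infty$. The main step is Theorem 2.3, whose proof replaces the unknown and possibly irregular tail of a dominating prior by an explicit smooth tail without losing domination anywhere.

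## 2. THE MAIN RESULT

The letters $c$ and $C$ denote positive constants that may change from line to line. We write $\gamma_u$ for the $N(0,u)$ density, $\gamma=\gamma_1$, $\Phi$ for the standard normal distribution function, and $x_\pm=\max(\pm x,0)$. When $n=\infty$, we read $1/M$ as $0$ and $(1+t/M)^{-M-a}$ as $e^{-t}$.

### 2.1. The Hierarchical Class and the Shape of a Dominating Rule

We first derive the estimators and their risks. Under (1.1), given $(\lambda,\sigma^2)$, the distribution of $X$ is $N_p(0,\sigma^2\lambda^{-1}I_p)$ and the posterior mean of $\theta$ is $(1-\lambda)X$. Integrating out $\sigma^2$ shows that the generalized Bayes estimator is $(1-\psi(T)/T)X$, where
$$\psi(t)=t\,\frac{\int_0^1\lambda^{\nu+2}(1+\lambda t/M)^{-\nu-M-1}h(\lambda)\,d\lambda}{\int_0^1\lambda^{\nu+1}(1+\lambda t/M)^{-\nu-M-1}h(\lambda)\,d\lambda}\in[0,t].\tag{2.1}$$
For a polynomial $P$ that is positive on $[0,1]$, let $\delta_P$ be the estimator given by (1.3) and (2.1). By a classical theorem of Bernstein, $P(\lambda^J)=\sum_{i=0}^Lc_i\lambda^i(1-\lambda)^{L-i}$ with all $c_i>0$ when $L$ is large. Thus (1.3) is a finite mixture of densities (1.2).

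Put $\rho=1+\nu/M$. Note that $J\to\infty$ exactly when $\min(p,n)\to\infty$, and that then $\rho J^2/\nu=J^2/\nu+J^2/M\to1$. Change variables by $t=\nu e^{y/J}$ and $\lambda=e^{-\mu/J}$. Define a probability density $k$ on $\mathbb R$ and a measure $\pi_P$ on $[0,\infty)$ by
$$k(y)\propto t^\nu(1+t/M)^{-\nu-M},\qquad \pi_P(d\mu)=P(e^{-\mu})\,d\mu .\tag{2.2}$$
Let $Q=\{\log(\pi_P*k)\}'$. Differentiating under the integral and using (2.1), we get
$$JQ(y)=\frac{\nu-\psi(t)}{1+\psi(t)/M}.\tag{2.3}$$
For $\delta^+$, where $\psi=\min(t,\nu)$, the same relation holds with $Q=(\log k)'1_{y<0}$.

The unbiased estimate of risk (Stein, 1973; Efron and Morris, 1976) gives
$$R(\delta)-R(\delta^{JS})=E\big[2(\psi-\nu)^2/T-4\psi'(1+\psi/M)\big].$$
Put $\omega=(1+JQ/M)^{-1}=(1+\psi/M)/\rho$. Then $\psi-\nu=-\rho\omega JQ$ and $t\psi'=-\rho\omega^2J^2Q'$. With $Y=J\log(T/\nu)$ we obtain
$$\frac{R(\delta)-R(\delta^{JS})}{2\rho}=E\,D(Y),\qquad D(y)=\frac{\rho J^2}{\nu}e^{-y/J}\omega^2\,(Q^2+2\omega Q').\tag{2.4}$$

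For the rest of this subsection let $n=\infty$. Consider any orthogonally equivariant estimator $\delta_\phi=(1-\phi(\|X\|^2)/\|X\|^2)X$, so that $\psi(t)=\phi(2t)/2$. Put $q=\nu-\psi$ and $\eta=\|\theta\|^2/2$. Let $K$ be Poisson with mean $\eta$. Given $K$, let $T$ and $T'$ be gamma variables with shapes $\nu+K+1$ and $\nu+K$. The identities $E[f(T)\theta'X]=2E[Kf(T)]$ and $E[(T-\nu-K)^2/T]=1$ give
$$R(\delta_\phi)-R(\delta^{JS})=2E\big[(T-\psi(T)-K)^2/T\big]-2 .\tag{2.5}$$
The next lemma uses the differential inequality method of Hodges and Lehmann (1951).

**LEMMA 2.1.** *Let $n=\infty$, suppose that $R(\delta_\phi)\le R(\delta^{JS})$ everywhere, and put $v(\eta)=Eq(T')$. Then, for $\eta>0$,*
$$0\le v(\eta)\le\frac2{\log(1+\eta/\nu)},\qquad R(\delta^{JS})-R(\delta_\phi)\le\frac{14}{\{\sqrt\nu\,\log(1+\eta/\nu)\}^{1/2}} .$$

*Proof.* The quantity $I=E[q(T)^2/T]$ is finite because both risks are finite. With $a=\nu+K$, differentiation of the Poisson weights gives
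$$v=E\Big[q(T)\frac aT\Big],\quad v'=E\Big[q(T)\Big(1-\frac aT\Big)\Big],\quad v''=E\Big[q(T)\Big(\frac T{a+1}-2+\frac aT\Big)\Big].$$
The Cauchy–Schwarz inequality and the gamma moments give $v^2\le(\nu+\eta)I$, $v'^2\le I$ and $v''^2\le I\,E[2/(a+1)]\le 2I/\nu$. By (2.5), the risk difference is $2I+4v'\le0$. Hence
$$I\le4,\qquad |v''|\le(8/\nu)^{1/2},\qquad 2v'\le-v^2/(\nu+\eta).$$
So $v$ is nonincreasing, and $(1/v)'\ge1/\{2(\nu+\eta)\}$ wherever $v\ne0$. A negative value of $v$ would force $1/v$ to reach zero, which is impossible. Integration gives the upper bound on $v$. Since $v\ge0$ on $[\eta,\infty)$, Taylor's formula gives $v'^2\le2(8/\nu)^{1/2}v$. The risk gain is at most $4|v'|$, and the last bound follows. ∎

**THEOREM 2.1.** *Let $n=\infty$ and $p\ge3$. If $\delta_\phi$ dominates $\delta^+$, there are $p-2<w_1<w_2<w_3$ such that*
$$\phi(w_1)>p-2>\phi(w_2),\qquad \phi(w_3)>\phi(w_2).$$
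*In particular, no hyperprior (1.2) gives an estimator dominating $\delta^+$.*

*Proof.* The risk at $\theta=0$ is $2E[(T-\nu+q)^2/T]$. If $q\ge0$ a.e. on $(\nu,\infty)$, this exceeds the risk of $\delta^+$ unless the two estimators agree a.e. So we can choose $t_1>\nu$ and $\varepsilon>0$ such that $q(t_1)<0$, and $q<0$ on a subset of $(t_1+\varepsilon,\infty)$ of positive measure.

The density of $T'$ is $e^{-\eta}t^{\nu-1}e^{-t}\Theta(\eta t)$, where $\Theta(z)=\sum_jz^j/\{j!\,\Gamma(\nu+j)\}$ is increasing and $\log\Theta(z)\sim2\sqrt z$. If $q\le0$ on $(t_1,\infty)$, then for large $\eta$
$$e^\eta v(\eta)\le C\Theta(\eta t_1)-c\,\Theta(\eta(t_1+\varepsilon))<0,$$
contrary to Lemma 2.1. Thus $q(t_2)>0$ for some $t_2>t_1$. If $q\ge q(t_2)$ on $(t_2,\infty)$, then $\liminf_{\eta\to\infty} v\ge q(t_2)$, again contrary to the lemma. This gives $t_3$, and we take $w_i=2t_i$.

Under (1.2), $\phi$ is either increasing, or increasing and then decreasing (Maruyama, 1998, Theorem 2.1). Neither shape admits such a triple. ∎

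### 2.2. Polynomial Priors for a Nonnegative Normal Mean

In this subsection $Y\sim N(\mu,1)$ with $\mu\ge0$, and $r(\mu,d)=E_\mu(d(Y)-\mu)^2$. Let $r_+$ be the risk of $Y_+$. Then
$$r_+(\mu)=1+E_\mu[(Y^2-2)1_{Y<0}],\qquad 1-Ce^{-\mu^2/2}\le r_+(\mu)<1.\tag{2.6}$$
A prior is a nonzero measure $\pi$ on $[0,\infty)$ for which $m=\pi*\gamma$ is finite. Its generalized Bayes estimator is $d_\pi(y)=y+m'(y)/m(y)$. We write $d_P$ for $d_{\pi_P}$. We use the following complete class theorem.

**THEOREM 2.2** (Sacks, 1963). *For every estimator $d$ with finite risk, there is a prior $\pi$ on $[0,\infty)$ such that $r(\mu,d_\pi)\le r(\mu,d)$ for all $\mu\ge0$.*

Our aim is the following refinement.

**THEOREM 2.3.** *Let $r_0$ be either the constant $1$ or $r_+$. Suppose that $r(\mu,d)\le r_0(\mu)$ for all $\mu\ge0$, and let $\varepsilon>0$. Then there is a polynomial $P$, positive on $[0,1]$ and with $P'(0)<0$, such that*
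$$r(\mu,d_P)<r_0(\mu)\quad(\mu\ge0),\qquad r(\mu,d_P)<r(\mu,d)+\varepsilon\quad(0\le\mu\le1/\varepsilon).\tag{2.7}$$

Two lemmas are needed. The first perturbs $Y_+$ in the spirit of Shao and Strawderman (1996), with an added tail that provides a quantitative margin.

**LEMMA 2.2.** *There is an estimator $d_0$ with $r(\mu,d_0)\le r_+(\mu)-c(1+\mu)^{-2}$ for all $\mu\ge0$.*

*Proof.* If $\Delta$ is bounded and vanishes on $(-\infty,0]$, then
$$r(\mu,Y_++\epsilon\Delta)-r_+(\mu)=\epsilon^2E_\mu\Delta^2+2\epsilon\,\frac d{d\mu}E_\mu\Delta .$$
Take a smooth nonzero $\zeta\ge0$ supported in $(0,1/2)$, and put $\Delta_1=(\zeta''+4\zeta'+5\zeta)/\gamma$. Then
$$E_\mu\Delta_1=e^{-\mu^2/2}\{1+(\mu-2)^2\}\int e^{\mu y}\zeta(y)\,dy .$$
The logarithmic derivative is at most $-\mu+2(\mu-2)/\{1+(\mu-2)^2\}+1/2$. The middle term is at most $-4/5$ on $[0,1]$, at most $0$ on $[1,2]$, and at most $1$ everywhere. So the derivative is negative on $[0,\infty)$.

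Let $\Delta_2$ be smooth, zero for $y\le0$, and equal to $1/y$ for $y\ge1$. Then $(d/d\mu)E_\mu\Delta_2\sim-\mu^{-2}$. For small $\epsilon'>0$, the function $\Delta=\Delta_1+\epsilon'\Delta_2$ satisfies $(d/d\mu)E_\mu\Delta\le-c(1+\mu)^{-2}$ and $E_\mu\Delta^2\le C(1+\mu)^{-2}$. Now take $\epsilon$ small. ∎

Call a prior *regular* if
$$\pi(d\mu)=(a_0-a_1e^{-\mu})\,d\mu+\tau(d\mu),\qquad a_0,a_1>0,\qquad \|\tau\|:=\int e^{3\mu/2}|\tau|(d\mu)<\infty .$$
The prior $\pi_P$ is regular when $P'(0)<0$.

**LEMMA 2.3.** *Let $\pi_j$ and $\pi$ be regular priors with the same $a_0,a_1$, such that $\sup_j\|\tau_j\|<\infty$ and $\pi_j\to\pi$ vaguely on $[0,\infty)$. Let $k_j$ be either $\gamma$ for all $j$, or the densities (2.2) along a sequence with $J\to\infty$. Put $Q_j=\{\log(\pi_j*k_j)\}'$ and $Q=\{\log(\pi*\gamma)\}'$. Then $Q_j\to Q$ and $Q_j'\to Q'$ locally uniformly. For each sufficiently large fixed $y_1$ and all large $j$,*
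$$|Q_j|\le Ce^{-y},\qquad -Ce^{-y}\le Q_j'\le-ce^{-y}\qquad(y\ge y_1),$$
$$Q_j^2+|Q_j'|\le Ce^{|y|}\qquad(y\le y_1).$$

*Proof.* For $\ell=\log k$ we have $\ell'(0)=0$ and $-\ell''(y)=\rho tJ^{-2}(1+t/M)^{-2}$. Hence
$$e^{-|y|/J}\le-(\rho J^2/\nu)\,\ell''(y)\le e^{|y|/J}.\tag{2.8}$$
In both cases it follows, for $i\le2$ and large $j$, that $k_j^{(i)}\to\gamma^{(i)}$ locally uniformly and $|k_j^{(i)}(y)|\le Ce^{-2|y|}$. This gives the convergence. For $y\ge0$ it also gives
$$(\pi_j*k_j)^{(i)}(y)=\frac{d^i}{dy^i}\Big(a_0-a_1e^{-y}\int e^zk_j(z)\,dz\Big)+O(e^{-3y/2}),$$
and hence the bounds for $y\ge y_1$.

Next, with $\ell_j=\log k_j$, the functions $Q_j$ and $Q_j'+Q_j^2$ are the posterior means of $\ell_j'(y-\mu)$ and $(\ell_j''+\ell_j'^2)(y-\mu)$. By (2.8), $Q_j^2+|Q_j'|\le Ce^{|y|}E[e^\mu\mid y]$. Since $k_j$ is log-concave, the posterior is stochastically increasing in $y$. Thus $E[e^\mu\mid y]\le E[e^\mu\mid y_1]\le C$ for $y\le y_1$. ∎

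*Proof of Theorem 2.3.* We may assume $\varepsilon<1$. Apply Theorem 2.2 to $(1-\varepsilon/2)d+(\varepsilon/2)d_0$. By convexity we get a prior $\pi$ such that, for all $\mu\ge0$,
$$r(\mu,d_\pi)\le r_0(\mu)-c(1+\mu)^{-2},\qquad r(\mu,d_\pi)\le r(\mu,d)+\varepsilon/2 .\tag{2.9}$$
We shall change $\pi$ beyond a large, suitably chosen point $s$. Constants may depend on this $\pi$, but not on $s$.

*Step 1: The smoothed prior is almost linear near some large $s$.* Put $m=\pi*\gamma$, $Q=m'/m$ and $v(\mu)=E_\mu Q$. By (2.9),
$$r(\mu,d_\pi)-1=E_\mu Q^2+2v'(\mu)\le-c(1+\mu)^{-2}.\tag{2.10}$$
In particular $2v'<-v^2$. As in Lemma 2.1, this gives $0<v(\mu)\le2/\mu$. Integrating (2.10) then gives $v(\mu)\ge c/(1+\mu)$ and $\int_0^\infty Q^2<\infty$.

The estimator $d_\pi$ is nonnegative and nondecreasing, so $Q\ge-y$ and $Q'\ge-1$. It follows that $|Q(y)|^3\le3\int_0^\infty Q^2$ for $y\ge0$, and that $0\le Q(y)\le|y|+C$ for $y\le0$. Therefore
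$$m(y+z)\le e^{C|z|}m(y)\qquad(y\ge0,\ z\in\mathbb R).\tag{2.11}$$
Since $E[e^{z(\mu-y)}\mid y]=e^{z^2/2}m(y+z)/m(y)$, each posterior moment of $\mu-y$ is bounded on $y\ge0$.

The integral of $\int_0^\infty e^{-|\mu-s|}|v'(\mu)|\,d\mu$ over $s\in[L,2L]$ is at most $2v(L/2)+e^{-L/2}v(0)\le C/L$. Hence there are arbitrarily large $s$ for which
$$\int_0^\infty e^{-|\mu-s|}|v'(\mu)|\,d\mu\le Cs^{-2},\qquad\int_0^\infty e^{-|y-s|}Q(y)^2\,dy\le Cs^{-2}.\tag{2.12}$$
The second bound follows from the first by (2.10). Take such an $s$, and rescale $\pi$ so that $m(s)=1$.

From now on $x$ denotes the argument ($y$ or $\mu$) minus $s$. We write $f=O^*(\epsilon)$ if $|f|\le C\epsilon e^{C|x|}$. Two elementary rules will be used:

* An $O^*(1)$ function supported in $|x|\ge\sqrt s$ is $O^*(s^{-2})$.
* Convolution with $\gamma_j^{(i)}$ preserves $O^*(\epsilon)$, and takes $O^*(\epsilon)e^{-x_\pm^2/(2u)}$ to $O^*(\epsilon)e^{-x_\pm^2/(2u+2j)}$.

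Put $U=\log m$ and $\beta=v(s)$, so that $c/s\le\beta\le2/s$. By (2.11), (2.12) and the Cauchy–Schwarz inequality,
$$U=O^*(s^{-1}),\qquad m=1+U+O^*(s^{-2}),\qquad v=\beta+O^*(s^{-2})$$
on $y\ge0$. The first rule extends these bounds to $y<0$. Since $(U*\gamma)'=v$, we obtain $\pi*\gamma_2=\alpha+\beta x+O^*(s^{-2})$ with $\alpha=1+O(1/s)$.

Let $\Lambda$ be Lebesgue measure on $[s-\sqrt s,\infty)$, and put $\Xi=\pi-(\alpha+\beta x)\Lambda$. Using $\pi([y,y+1])\le m(y)/\gamma(1)$, we have
$$|\Xi|([y,y+1])=O^*(1),\qquad \Xi*\gamma_2=O^*(s^{-2}).\tag{2.13}$$

*Step 2: Less smoothing is enough.* We claim that
$$(\Xi*\gamma_u)^{(i)}=O^*(s^{-2\kappa})\qquad(0<2\kappa<u<2,\ i\le2).\tag{2.14}$$
The argument localizes the logarithmic convexity estimate for the backward heat equation (see Payne, 1975). It uses the identity
$$\gamma_A(\mu-z)\gamma_j(y-\mu)=\gamma_{A+j}(y-z)\,\gamma_{Aj/(A+j)}\Big(\mu-\frac{Ay+jz}{A+j}\Big).\tag{2.15}$$
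To prove (2.14) at $y_0$, move the origin to $y_0$ and divide $\Xi$ by $Ce^{C|y_0-s|}$. Then $|\Xi|([y,y+1])\le e^{C|y|}$ and $|\Xi*\gamma_2|\le s^{-2}e^{C|y|}$. Put $j(u)=Au/(A-u)$, with $A>2$ so large that $j(u)>\kappa j(2)$. By (2.15),
$$\{(\gamma_A\Xi)*\gamma_{j(u)}\}(y)=\gamma_{A+j(u)}(y)\,(\Xi*\gamma_u)\Big(\frac{Ay}{A+j(u)}\Big).\tag{2.16}$$
The Fourier transform $\hat f$ of $\gamma_A\Xi$ is bounded by $C$. By (2.16) with $u=2$ and Plancherel's theorem, the $L^2$ norm of $\hat f(\xi)e^{-j(2)\xi^2/2}$ is at most $Cs^{-2}$. Hölder's inequality now gives
$$\int|\xi|^i|\hat f|e^{-j(u)\xi^2/2}d\xi\le C\int\big(|\hat f|e^{-j(2)\xi^2/2}\big)^\kappa|\xi|^ie^{-\{j(u)-\kappa j(2)\}\xi^2/2}d\xi\le Cs^{-2\kappa}.$$
This bounds the left side of (2.16) and its first two derivatives at $0$, which proves (2.14). In particular, the case $u=1$ gives
$$(m-1)^{(i)}=O^*(s^{-3/4})\qquad(i\le2).\tag{2.17}$$

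*Step 3: The new prior.* Put $\Xi_R=\Phi(x/2)\Xi$ and $\Xi_L=\Phi(-x/2)\Xi$, and define
$$B(x)=\int_0^\infty(z-1+e^{-z})\gamma_4(x-z)\,dz,\qquad H(x)=(\alpha+\beta x)\Phi(x/2)-\beta B(x).$$
The new prior is
$$\tilde\pi=\Phi(-x/2)\pi+H\Lambda=\pi-\Xi_R-\beta B\Lambda=\Xi_L+(\alpha+\beta x-\beta B)\Lambda .\tag{2.18}$$
The concave term $-\beta B$ flattens the linear trend. It will produce a risk gain of order $s^{-1}$, while the cut-off costs only order $s^{-5/4}$.

Since $z-1\le z-1+e^{-z}\le z$ for $z\ge0$, we have
$$\alpha\Phi(x/2)-2\beta\gamma(x/2)\le H(x)\le(\alpha+\beta)\Phi(x/2).$$
Also $\gamma(x/2)\le(1+x_-/2)\Phi(x/2)$. So for large $s$ we have $\frac12\Phi(x/2)\le H\le2\Phi(x/2)$ on the support of $\Lambda$, and $\tilde\pi$ is a positive measure.

Writing $\Phi(x/2)=\int_0^\infty\gamma_4(x-z)\,dz$ and using (2.15), we get
$$(\Xi_R*\gamma_j)(y)=\int_0^\infty\gamma_{4+j}(x-z)\,(\Xi*\gamma_{4j/(4+j)})\Big(s+\frac{4x+jz}{4+j}\Big)dz .$$
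Apply (2.14) with $u=4/5$ and with $u=4/3$. For $i\le2$ this gives
$$(\Xi_R*\gamma)^{(i)}=O^*(s^{-3/4})e^{-x_-^2/10},\qquad(\Xi_R*\gamma_2)''=O^*(s^{-5/4})e^{-x_-^2/12}.\tag{2.19}$$
The same bounds hold for $\Xi_L$ with $x_+$ in place of $x_-$. Further, $B=O^*(1)e^{-x_-^2/8}$ and $B''(x)=\int_0^\infty e^{-z}\gamma_4(x-z)\,dz>0$. Hence
$$(B''*\gamma_2)(x)\ge ce^{-|x|-x^2/12}\quad(x\le0),\qquad (B''*\gamma)(x)\ge ce^{-x}\quad(x\ge0).\tag{2.20}$$

*Step 4: Its risk.* Put $\tilde m=\tilde\pi*\gamma$, $f=\tilde m-m$ and $\mathcal A(m)=2m''/m-(m'/m)^2$. Stein's identity gives $r(\mu,d_\pi)=1+E_\mu\mathcal A(m)$, and likewise for $\tilde\pi$. The bounds below justify its use.

By the first form in (2.18), $c\le\tilde m\le C$ for $y\ge s$. For $0\le y\le s$, the bounded posterior moments give $\tilde m\ge m\,E[\Phi((y-\mu)/2)\mid y]\ge cm$. Thus $1/m$ and $1/\tilde m$ are $O^*(1)$ on $y\ge0$.

The region $y<0$ is negligible. To see this, write $\gamma(y-\mu)=\gamma(y)e^{y\mu-\mu^2/2}$. We have $|\tilde\pi-\pi|\le\Phi(x/2)(\pi+2\Lambda)$ and $\Phi((\mu-s)/2)e^{-\mu^2/4}\le e^{-cs^2}$. Moreover, both priors give mass at least $e^{-Cs}$ to some fixed bounded interval. So for $y<0$, $i\le2$ and large $s$,
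$$|f^{(i)}|\le(1+y^2)\gamma(y)e^{-cs^2},\quad |m^{(i)}|\le(1+y^2)\gamma(y)e^{Cs},\quad \min(m,\tilde m)\ge\gamma(y)e^{-Cs-C|y|}.$$
Consequently, for $y<0$,
$$|\mathcal A(\tilde m)-\mathcal A(m)-2f''|\le Ce^{-cs^2+C|y|},\qquad|\mathcal A(\tilde m)|\le Ce^{Cs+C|y|}.\tag{2.21}$$

First let $0\le\mu\le s$. The second form in (2.18), together with (2.19), gives
$$f^{(i)}=O^*(s^{-3/4})e^{-x_-^2/10},\qquad f''*\gamma=-\beta B''*\gamma_2+O^*(s^{-5/4})e^{-x_-^2/12}.$$
On $y\ge0$, by (2.17),
$$\mathcal A(\tilde m)-\mathcal A(m)-2f''=\frac{2f''(1-\tilde m)}{\tilde m}-\frac{2m''f}{m\tilde m}-\frac{f'm-m'f}{m\tilde m}\Big(\frac{\tilde m'}{\tilde m}+\frac{m'}m\Big)=O^*(s^{-3/2})e^{-x_-^2/10}.$$
Take expectations and use (2.20) and (2.21). With $x=\mu-s$,
$$r(\mu,d_{\tilde\pi})-r(\mu,d_\pi)\le\big(-cs^{-1}e^{-|x|}+Cs^{-5/4}e^{C|x|}\big)e^{-x^2/12}+Ce^{-cs^2}.$$
For a small $c'>0$ and large $s$, the bracket is negative when $|x|\le c'\log s$. When $|x|>c'\log s$, the right side is smaller than any power of $1/s$. So the risk increases by at most $o(s^{-2})$, uniformly on $[0,s]$. By (2.9), both inequalities of (2.7) hold there for $d_{\tilde\pi}$ when $s$ is large.

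Now let $\mu\ge s$. The third form in (2.18) gives $\tilde m''=-\beta B''*\gamma+f_1$, where
$$f_1=O^*(s^{-3/4})e^{-x_+^2/10},\qquad f_1*\gamma=O^*(s^{-5/4})e^{-x_+^2/12}.$$
Hence, on $y\ge0$,
$$\mathcal A(\tilde m)\le2\tilde m''/\tilde m\le-cs^{-1}e^{-x}1_{x\ge0}+2f_1+O^*(s^{-3/2})e^{-x_+^2/10}.$$
Take expectations and use (2.6) and (2.21). With $x=\mu-s$,
$$r(\mu,d_{\tilde\pi})-r_0(\mu)\le-cs^{-1}e^{-x}+Cs^{-5/4}e^{Cx-x^2/12}+Ce^{Cs-\mu^2/2}.$$
For large $s$ this is negative for all $x\ge0$. Fix such an $s>1/\varepsilon$. Then $d_{\tilde\pi}$ satisfies (2.7).

*Step 5: Passage to a polynomial.* As $x\to\infty$, $B(x)=x-1+e^{2-x}+O(e^{-x^2/8})$. So $\tilde\pi$ is regular, with $a_0=\alpha+\beta$ and $a_1=\beta e^{s+2}$.

Suppose that regular priors converge as in Lemma 2.3, with $k_j=\gamma$. Their risks then converge uniformly on bounded intervals. For all large $j$, the risks are also at most $1-ce^{-\mu}$ beyond a fixed point. By (2.6), if the limit satisfies (2.7), then so do all sufficiently late members of the sequence. We use this three times.

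1. Replace $\tilde\pi$ on $(L,\infty)$ by the density $a_0-a_1e^{-\mu}$, with $L$ large.
2. With $L$ fixed, approximate the part on $[0,L]$ weakly by positive continuous densities equal to $a_0-a_1e^{-L}$ at $L$.
3. In the variable $z=e^{-\mu}$, the density is now $a_0-a_1z+z^2g(z)$. It is positive on $[0,1]$, and $g$ is continuous there. Approximate $g$ uniformly by polynomials.

The result is a prior $\pi_P$ with $P'(0)=-a_1<0$ that satisfies (2.7). ∎

### 2.3. Admissibility and Domination

We return to the $p$-variate problem.

**THEOREM 2.4.** *For every $p\ge3$, every $1\le n\le\infty$ and every polynomial $P$ positive on $[0,1]$, the estimator $\delta_P$ is admissible among all estimators.*

*Proof.* Since $P$ is bounded above and away from zero, (2.1) shows that $\psi$ is bounded. Together with $\psi\le t$, this shows that $\delta_P$ has bounded risk.

For $n=\infty$ we use Brown (1971): a generalized Bayes estimator with spherical marginal $m^*(\|x\|)$ is admissible if $\delta(x)-x$ is bounded and $\int_1^\infty\{r^{p-1}m^*(r)\}^{-1}dr=\infty$. Both conditions hold, because $\|\delta_P-x\|^2\le2\psi$ and $m^*(r)\le Cr^{2-p}$.

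For $n<\infty$ we use the method of Blyth (1951). The case of constant $P$ is due to Maruyama and Strawderman (2021). Our approximating priors spread at different rates in two directions, an idea related to Brown (1979). In this proof $x$ and $s$ are the values of $X$ and $S$, and constants may depend on $p$, $n$ and $P$.

Put $w=\|x\|^2/s$. Let $E_*$ be the posterior expectation reweighted by the factor $\sigma^{-2}$ of the loss. Under it, $V=\lambda w$ has density
$$Z(w)^{-1}V^{\nu-1}(1+V)^{-\nu-M-1}P((V/w)^J)1_{V<w},\qquad Z(w)\asymp\min(w,1)^\nu .$$
The variable $G_*=s(1+V)/(2\sigma^2)$ is independent of $V$ and is gamma with shape $\nu+M+1$.

Multiply the prior by a function $\Psi(\lambda,\sigma^2)\ge0$ that makes it finite. The Bayes rule becomes $(1-E_*[\lambda\Psi]/E_*\Psi)x$. Changing variables from $x$ to $w$ shows that the integrated risk of $\delta_P$ exceeds the Bayes risk by a constant multiple of
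$$\mathcal E(\Psi)=\iint\frac{\{E_*[(V-E_*V)\Psi]\}^2}{E_*\Psi}\,Z(w)\,\frac{dw}w\frac{ds}s .$$

Let $\chi(w)=\operatorname{Cov}_*(V,\ \kappa\log V-\log(1+V))$. The covariance of $V$ and $\log V$ has a positive limit as $w\to\infty$, so we can choose $\kappa$ with $\chi(\infty)=0$. The variable $V_1=\lambda(1+w)\ge V$ has density at most $CV_1^{\nu-1}(1+V_1)^{-\nu-M-1}$, uniformly in $w$, so $\chi$ is bounded. Since $|P((V/w)^J)1_{V<w}-P(0)|\le CV/w$ and $M>1$, we get $|\chi(w)|\le C/(1+w)$.

With $\langle z\rangle=(1+z^2)^{1/2}$, define
$$\Psi_\epsilon=\lambda^{\epsilon^2}\exp\{-\langle\epsilon(\kappa\log\lambda-\log\sigma^2)\rangle\}.$$
Write $\kappa\log\lambda-\log\sigma^2=z+\xi$, where
$$z=\log(2/s)-\kappa\log(1+w),\qquad \xi=\log G_*-\log(1+V)+\kappa\log V_1 .$$
Put $\Psi^0=(1+w)^{-\epsilon^2}e^{-\langle\epsilon z\rangle}$ and $W=|\xi|+|\log V_1|$. Taylor's formula gives
$$\Psi_\epsilon/\Psi^0=1-\epsilon\frac{\epsilon z}{\langle\epsilon z\rangle}\,\xi+O\big(\epsilon^2(1+W^2)e^{\epsilon W}\big).$$
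For small $\epsilon$, the density bound for $V_1$ shows that $E_*[(1+V^2)(1+W^2)e^{\epsilon W}]\le C$. Hence
$$E_*\Psi_\epsilon\ge\Psi^0/2,\qquad|E_*[(V-E_*V)\Psi_\epsilon]|\le C\Psi^0\{\epsilon|\chi(w)|+\epsilon^2\}.$$
Integrating first in $s$, we obtain
$$\mathcal E(\Psi_\epsilon)\le\frac C\epsilon\int_0^\infty\frac{\min(w,1)^\nu}{(1+w)^{\epsilon^2}}\Big\{\frac{\epsilon^2}{(1+w)^2}+\epsilon^4\Big\}\frac{dw}w\le C\epsilon .$$

To make the prior finite, use $\Psi_\epsilon1_{\lambda>\lambda_0}$. The ratio in $\mathcal E$ is then at most $E_*[(V-E_*V)^2\Psi_\epsilon]\le C\Psi^0$, which is integrable. By dominated convergence we can choose $\lambda_0\in(0,\epsilon)$ with $\mathcal E(\Psi_\epsilon1_{\lambda>\lambda_0})\le C\epsilon$. These multipliers tend pointwise to $e^{-1}$ as $\epsilon\to0$.

If some estimator dominated $\delta_P$, its average with $\delta_P$ would have smaller risk everywhere, by strict convexity. Fatou's lemma would then bound the excess integrated risks away from zero, a contradiction. ∎

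We now state the main theorem.

**THEOREM 2.5.** *There are a polynomial $P$, positive on $[0,1]$, and an integer $N_0$ such that, whenever $p\ge N_0$ and $N_0\le n\le\infty$,*
$$R(\delta_P)<R(\delta^+)\quad\text{at every parameter value.}$$
*At $\theta=0$, the ratio $R(\delta_P)/R(\delta^+)$ tends to a limit smaller than $1$ as $\min(p,n)\to\infty$.*

Together with Theorem 2.4, this gives an admissible minimax hierarchical Bayes estimator that dominates $\delta^+$ in this range of $p$ and $n$. The proof rests on the next lemma, in which $\eta=\|\theta\|^2/(2\sigma^2)$ and $\mu=J\eta/\nu$.

**LEMMA 2.4.** *Let $P$ be a polynomial, positive on $[0,1]$, with $P'(0)<0$. Consider a sequence of $(p,n,\eta)$ with $J\to\infty$.*

(A) *If $\mu\to\mu_0<\infty$, then*
$$\frac{R(\delta_P)-R(\delta^{JS})}{2\rho}\to r(\mu_0,d_P)-1,\qquad\frac{R(\delta^+)-R(\delta^{JS})}{2\rho}\to r_+(\mu_0)-1 .$$

(B) *If $\mu\to\infty$, then eventually $R(\delta_P)<R(\delta^+)$.*

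*Proof.* Let $D_P$ and $D_+$ be the functions in (2.4) for the two estimators, and apply Lemma 2.3 with $\pi_j=\pi_P$. Since $J/M\to0$, we have $\omega\to1$ locally uniformly, and uniformly on $y\ge y_1$. Since $0\le\psi\le t$, we have $0<\omega\le\max(1,t/\nu)$. So for a large fixed $y_1>0$ and all large $J$, using (2.8) for $D_+$,
$$|D_P|+|D_+|\le Ce^{2|y|}\quad(y\le y_1),$$
$$-C\le D_P\le-ce^{-(1+1/J)y},\qquad D_+=0\quad(y\ge y_1).\tag{2.22}$$
Also $D_P\to\mathcal A(\pi_P*\gamma)$ and $D_+\to(y^2-2)1_{y<0}$, locally uniformly apart from the point $y=0$.

Write $T=T_0M/G$, where $T_0=\|X\|^2/(2\sigma^2)$, and $G=S/(2\sigma^2)$ is gamma with shape $M-1$. For $n=\infty$, read $G/M$ as $1$. Then $Y=J\log(T_0/\nu)-J\log(G/M)$. The variable $T_0$ has mean $\nu+1+\eta$ and variance $\nu+1+2\eta$, and it is stochastically larger than a gamma variable with shape $\nu+1$. The gamma moments give, uniformly in $\eta$,
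$$Ee^{-4Y}\le(1-4J/\nu)^{-4J}(1+4J/M)^{4J}\le C.\tag{2.23}$$

In case (A), $Y$ converges in law to $N(\mu_0,1)$, by the central limit theorem and $J^2/\nu+J^2/M\to1$. The bounds (2.22) and (2.23) give uniform integrability, and the limits follow.

In case (B), put $t_1=\nu e^{y_1/J}$ and $a=7J/\nu$, so that $a\to0$. Markov's inequality gives
$$\Pr(Y\le y_1)\le Ee^{a(t_1G/M-T_0)}=\frac{e^{-\eta a/(1+a)}}{(1+a)^{\nu+1}(1-at_1/M)^{M-1}}\le Ce^{-6\mu},$$
because $a(t_1-\nu)$, $\nu a^2$ and $(at_1)^2/M$ are bounded. By (2.23) and the Cauchy–Schwarz inequality, the event $Y\le y_1$ contributes at most $Ce^{-3\mu}$ to $E(D_P-D_+)$.

Next, $Y\le J(T_0/\nu-1)-J\log(G/M)$, and the right side is $\mu+O(\sqrt\mu)$ in probability. So $\Pr(y_1\le Y\le2\mu)\to1$. By (2.22), eventually
$$E(D_P-D_+)\le-ce^{-5\mu/2}+Ce^{-3\mu}<0 .\qquad∎$$

*Proof of Theorem 2.5.* Apply Theorem 2.3 with $d=Y_+$ and $r_0=r_+$ to obtain $P$. If no $N_0$ existed, there would be a sequence of $(p,n,\eta)$ with $J\to\infty$ and $R(\delta_P)\ge R(\delta^+)$. Along a subsequence, $\mu$ converges in $[0,\infty]$. A finite limit contradicts (A) of Lemma 2.4 and (2.7), and an infinite limit contradicts (B).

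At $\theta=0$ we have $R(\delta^{JS})=2\rho$. By (A), the ratio of the risks tends to $r(0,d_P)/r_+(0)<1$. ∎

### 2.4. Asymptotic Completeness

Finally we show that, for known variance and large $p$, little is lost by searching for improvements only among the estimators $\delta_P$. For scale, the risks of $\delta^{JS}$ and $\delta^+$ at the origin tend to $2$ and $1$.

**THEOREM 2.6.** *Let $n=\infty$, let $\delta_0$ be either $\delta^{JS}$ or $\delta^+$, and let $\varepsilon>0$. There is $p_\varepsilon$ with the following property. For every $p\ge p_\varepsilon$ and every orthogonally equivariant $\delta_\phi$ with $R(\delta_\phi)\le R(\delta_0)$ everywhere, there is a polynomial $P$, positive on $[0,1]$, such that the admissible estimator $\delta_P$ satisfies*
$$R(\delta_P)<R(\delta_0)\quad\text{and}\quad R(\delta_P)\le R(\delta_\phi)+\varepsilon\qquad\text{for all }\theta .$$

*Proof.* Suppose that the assertion fails for estimators $\delta^{(p)}=(1-\psi_p(T)/T)X$ along a sequence $p\to\infty$. Put $d^{(p)}(y)=\{t-\psi_p(t)\}/J$, where $t=\nu e^{y/J}$.

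Let $\mu\to\mu_0<\infty$. Then $K/J\to\mu_0$ in mean square, so
$$E[(J^2/T)(K/J-\mu_0)^2]\le(J^2/\nu)E(K/J-\mu_0)^2\to0 .$$
The expectation in (2.5) is at most $1$. The triangle inequality therefore gives
$$1+\tfrac12\{R(\delta^{(p)})-R(\delta^{JS})\}=E\big[(J^2/T)\{d^{(p)}(Y)-\mu_0\}^2\big]+o(1).$$
By Stirling's formula, applied given $K$, the density of $Y$ converges locally uniformly to $\gamma(y-\mu_0)$. Also $J^2/t\to1$ locally uniformly in $y$.

Taking $\mu=0$ shows that $d^{(p)}$ is bounded in $L^2$ of each bounded interval. Pass to a subsequence that converges weakly on every such interval, to a limit $d$. By weak lower semicontinuity, along any further subsequence with $\mu\to\mu_0$,
$$r(\mu_0,d)\le1+\tfrac12\liminf\{R(\delta^{(p)})-R(\delta^{JS})\}.\tag{2.24}$$
By Lemma 2.4 (A), it follows that $r(\cdot,d)\le r_0$, where $r_0=1$ for $\delta^{JS}$ and $r_0=r_+$ for $\delta^+$.

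Choose $\mu_1$ with $14/\sqrt{\mu_1}<\varepsilon$. Apply Theorem 2.3 to $d$, with tolerance $\min(\varepsilon/4,1/\mu_1)$, to obtain $P$. As in the proof of Theorem 2.5, $R(\delta_P)<R(\delta_0)$ everywhere for large $p$.

Since $\sqrt\nu\log(1+\mu_1/J)\to\mu_1$, Lemma 2.1 gives, for large $p$ and all $\mu\ge\mu_1$,
$$R(\delta_P)<R(\delta^{JS})\le R(\delta^{(p)})+\varepsilon .$$
On $\mu\le\mu_1$, compactness, (2.24) and Lemma 2.4 (A) give
$$\limsup_p\ \sup_{\mu\le\mu_1}\{R(\delta_P)-R(\delta^{(p)})\}\le\varepsilon/2 .$$
So $P$ has the required properties for all large $p$ in the subsequence, a contradiction. ∎

## REFERENCES

1. Alam, K. (1973). A family of admissible minimax estimators of the mean of a multivariate normal distribution. *Ann. Statist.* **1** 517–525.
2. Baranchik, A. J. (1964). Multiple regression and estimation of the mean of a multivariate normal distribution. Tech. Rep. 51, Stanford University.
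3. Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* **22** 22–42.
4. Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42** 855–903.
5. Brown, L. D. (1979). A heuristic method for determining admissibility of estimators—with applications. *Ann. Statist.* **7** 960–994.
6. Brown, L. D. (1988). The differential inequality of a statistical estimation problem. In *Statistical Decision Theory and Related Topics IV*, Vol. 1, pp. 299–324. Springer, New York.
7. Efron, B., and Morris, C. (1976). Families of minimax estimators of the mean of a multivariate normal distribution. *Ann. Statist.* **4** 11–21.
8. Faith, R. E. (1978). Minimax Bayes estimators of a multivariate normal mean. *J. Multivariate Anal.* **8** 372–379.
9. Fourdrinier, D., Strawderman, W. E., and Wells, M. T. (1998). On the construction of Bayes minimax estimators. *Ann. Statist.* **26** 660–671.
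10. Hodges, J. L., and Lehmann, E. L. (1951). Some applications of the Cramér–Rao inequality. In *Proc. 2nd Berkeley Symp. Math. Statist. Probab.*, pp. 13–22.
11. James, W., and Stein, C. (1961). Estimation with quadratic loss. In *Proc. 4th Berkeley Symp. Math. Statist. Probab.*, Vol. 1, pp. 361–379.
12. Kubokawa, T. (1991). An approach to improving the James–Stein estimator. *J. Multivariate Anal.* **36** 121–126.
13. Maruyama, Y. (1998). A unified and broadened class of admissible minimax estimators of a multivariate normal mean. *J. Multivariate Anal.* **64** 196–205.
14. Maruyama, Y., and Matsuda, T. (2024). Minimaxity under the half-Cauchy prior. arXiv:2406.08892.
15. Maruyama, Y., and Strawderman, W. E. (2021). On admissible estimation of a mean vector when the scale is unknown. arXiv:2102.12079.
16. Maruyama, Y., and Takemura, A. (2025). A new perspective on dominating the James–Stein estimator. arXiv:2509.17504.
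17. Maruyama, Y., and Takemura, A. (2026). Improving the James–Stein estimator via q-number shrinkage. arXiv:2609.39614.
18. Payne, L. E. (1975). *Improperly Posed Problems in Partial Differential Equations*. SIAM, Philadelphia.
19. Rukhin, A. L. (1992). Asymptotic risk behavior of mean vector and variance estimators and the problem of positive normal mean. *Ann. Inst. Statist. Math.* **44** 299–311.
20. Sacks, J. (1963). Generalized Bayes solutions in estimation problems. *Ann. Math. Statist.* **34** 751–768.
21. Shao, P. Y.-S., and Strawderman, W. E. (1994). Improving on the James–Stein positive-part estimator. *Ann. Statist.* **22** 1517–1538.
22. Shao, P. Y.-S., and Strawderman, W. E. (1996). Improving on the MLE of a positive normal mean. *Statist. Sinica* **6** 259–274.
23. Stein, C. (1973). Estimation of the mean of a multivariate normal distribution. In *Proc. Prague Symp. Asymptotic Statistics*, pp. 345–381.
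24. Strawderman, W. E. (1971). Proper Bayes minimax estimators of the multivariate normal mean. *Ann. Math. Statist.* **42** 385–388.
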